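# Almost Sure Failure and Repair of Command-Filtered Precision Tracking in Cooperative-Antagonistic Networks with Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—In prescribed performance control, a barrier function of the tracking error often reaches the plant through a command filter or an actuator lag. This paper analyzes that loop for bipartite consensus tracking, assuming that Brownian noise acts nondegenerately on the outputs and that the inner loops follow the filter with bounded error. The barrier is memoryless and smooth, with an almost everywhere invertible Jacobian. For every strictly proper linear filter, the errors are shown to hit the funnel boundary in finite time with probability one, from every initial state. This holds whenever the logarithm of the barrier's growth is integrable. For decentralized designs satisfying a regularity condition, it holds however fast the barrier grows. Under the integrability condition, failure persists for first-order filters with bandwidth up to κν/d², κ < 1/2, where ν is a lower bound on the noise variance and d is the distance to the boundary. Any κ > 3/4 can succeed for a single follower with constant noise intensity, so the exponent 2 is sharp. Finally, for one explicit barrier, an arbitrarily small cubic term in the filter restores almost sure precision on every leader-rooted signed digraph, with no gain condition.

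## I. INTRODUCTION

Funnel control [1], [2] and prescribed performance control (PPC) [3] keep a tracking error inside a chosen envelope by a feedback that becomes infinite at its boundary. We call such a feedback a barrier. In backstepping, the barrier is a virtual control, and it is commonly sent through a linear filter to avoid differentiating it [4], [5]. An actuator lag has the same effect.

Lewis [6] combines these tools for bipartite consensus tracking (BCT) on signed networks [7] with Brownian disturbances and actuator faults. The goal there is to hold an arbitrary precision at all times after a preset instant. The analysis takes the filter error to be bounded by a constant. Since the filter input is a singular function of a noisy signal, it is natural to ask whether a linearly filtered barrier can deliver such a guarantee at all.

Earlier stochastic results leave this question open. Adaptive PPC for stochastic plants is developed in [8]. Jagtap and Dimarogonas [9] obtain performance in the sense of moments for first-order agents, and Berger and Nüske [10] confine the mean of a Langevin process. The closest works concern invariance with probability one. So, Clark and Fan [11] prove it for reciprocal barrier functions and identify, by Feller's test, the rate at which the drift must diverge. Wang *et al.* [12] approach it through conditioned diffusions. In those two works the singular feedback acts instantaneously. Noise is also known to make particular planar systems explode [13].

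One might expect a steeper barrier or a faster filter to make up for the lag. The following contributions show otherwise. Each assumes that the inner loops have bounded error.

1) With nondegenerate noise, the loop reaches the funnel boundary in finite time almost surely (Theorem 1). The graph is any leader-rooted signed digraph, and the linear filter has any order and any gains. The memoryless barriers covered include the logarithmic, tangent and rational ones and, for decentralized filters, regular barriers of arbitrarily fast growth.

2) For first-order filters with scheduled bandwidth and barriers of log-integrable growth, the critical bandwidth has order ν/d². For one follower with constant noise intensity, the critical coefficient lies in [1/2, 3/4] (Theorems 1 and 2).

3) A distributed, model-free law with a cubic command filter keeps the prescribed precision almost surely, with all moments bounded (Theorem 3). With nondegenerate noise, the same law fails almost surely when its cubic coefficient is zero.

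To our knowledge, no failure theorem of this kind was available. Its proof compares volumes in the state space. Confining the noise forces the law of the state to spread, at a rate inversely proportional to the width of the layer in which the barrier turns the error around. A linear filter contracts volume only at a fixed rate. The widths of successive layers are summable, so the spreading reaches infinity in finite time. The techniques borrowed are the truncation estimates of Boccardo and Gallouët [14], Moser's logarithmic estimate [15], and modified norms in the spirit of hypocoercivity [16].

Section II collects preliminaries and Section III states the problem. Section IV defines the controllers and constructs the main auxiliary function. Section V proves the theorems, Section VI gives examples, and Section VII concludes.

**Notations:** $|\cdot|$ is the Euclidean norm of a vector or the volume of a set. $K$ and $c$ are large and small positive constants that may change between lines. They depend on the plant and the controller, but not on the initial time or on the auxiliary quantities $R,O,\epsilon,\lambda$ below. We fix a smooth nondecreasing function $\eta$ with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. Derivatives of Lipschitz functions are taken almost everywhere.

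## II. PRELIMINARY KNOWLEDGE

### A. Graph Theory

There are $N$ followers, with signed edge weights $a_{ij}$, $a_{ii}=0$, and signed leader weights $b=(b_1,\dots,b_N)^T$. Define $H$ by $H_{ii}=\sum_j|a_{ij}|+|b_i|$ and $H_{ij}=-a_{ij}$ for $j\ne i$.

*Assumption 1:* Every follower can be reached from the leader along a directed path.

*Lemma 1:* There are $\varrho_i>0$ such that, for all integers $l\ge1$ and all $x\in\mathbb R^N$,
$$\sum_i\varrho_i x_i^{2l-1}(Hx)_i\ge\frac1{2l}\sum_i x_i^{2l}.$$
In particular, $H$ is invertible.

*Proof:* Let $\bar H$ have diagonal entries $H_{ii}$ and off-diagonal entries $-|a_{ij}|$. By Assumption 1 it is a nonsingular M-matrix [17], so $\varrho=\bar H^{-T}\mathbf 1$ is positive. Young's inequality gives $x_i^{2l-1}(Hx)_i\ge\frac1{2l}\sum_j\bar H_{ij}x_j^{2l}$. Multiply by $\varrho_i$ and sum. ∎

### B. Analytic and Stochastic Tools

*Lemma 2 (Hardy's inequality):* If $\psi\in H_0^1(-a,a)$, then $\int\psi^2(a-|x|)^{-2}dx\le4\int(\psi')^2dx$.

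*Lemma 3:* Let $n\ge2$. Let $Z$ be an $\mathbb R^n$-valued Wiener functional that belongs to $\mathbb D^{2,p}$ for every $p<\infty$, with Malliavin matrix $\mathcal M$. For $\epsilon_0>0$ and every Borel set $\mathcal N$,
$$\mathbb P(Z\in\mathcal N,\ \det\mathcal M\ge\epsilon_0)\le K|\mathcal N|^{1/n}.$$
Here $K$ depends only on $n$, $\epsilon_0$ and bounds for the $\mathbb D^{2,p}$ norms.

*Proof:* Put $G=\eta(2\det\mathcal M/\epsilon_0)$. One Malliavin integration by parts [18, Sec. 2.1] gives $|\mathbb E[G\,\partial_i\varphi(Z)]|\le K\sup|\varphi|$ for test functions $\varphi$. The measure $\mathbb E[G;Z\in\cdot\,]$ therefore has a density of bounded variation. Sobolev's inequality bounds this density in $L^{n/(n-1)}$, and Hölder's inequality finishes the proof. ∎

We also use a consequence of Krylov's estimate [19]. An Itô process with bounded coefficients and uniformly nondegenerate diffusion almost surely spends zero time in any given Lebesgue null set.

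### C. Finite-Time Performance Function

A finite-time performance function is a smooth, positive, nonincreasing function $\sigma(t)$ that equals a constant $\sigma_\infty$ for $t\ge T_s$. Any such function may be used below, including the one constructed in [6].

## III. PROBLEM FORMULATION

As in [6], the output $y_i=x_{i1}$ of the $i$-th strict-feedback follower obeys
$$dx_{i1}=\big(x_{i2}+f_{i1}(x_{i1})\big)dt+g_{i1}(x_{i1})\,dW,$$
where $W$ is a vector Brownian motion for a filtration $(\mathcal F_t)$. With leader signal $y_r$, the bipartite consensus errors are $z=Hy-by_r$. On a structurally balanced graph, $H^{-1}z$ is the vector of bipartite tracking errors. Balance is needed only for this interpretation.

The controller computes a virtual control $\alpha$ and filters it to obtain $\alpha^*$. The remaining states, actuators, faults and inner control laws affect $z$ only through the surface errors $\zeta_i=x_{i2}-\alpha_i^*$. We leave those parts of the loop arbitrary, subject to the next assumption.

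*Assumption 2:* The $f_{i1}$ are locally Lipschitz, the $g_{i1}$ are smooth, and $y_r,\dot y_r$ are bounded. The process $\zeta$ is progressively measurable and bounded by a deterministic constant.

Inside the funnel $\{|z_i|<\sigma(t)\text{ for all }i\}$ we then have
$$dz=(H\alpha^*+\upsilon_t)\,dt+\Lambda(t,z)\,dW. \tag{1}$$
Here $\upsilon$ is a bounded process, and $\Lambda$ is $H$ times the matrix with rows $g_{i1}(y_i)$, evaluated at $y=H^{-1}(z+by_r(t))$. Put
$$D=(-\sigma_\infty,\sigma_\infty)^N,\qquad d_i=\sigma_\infty-|z_i|,\qquad d_*=\min_i d_i.$$

*Assumption 3:* There is $\nu>0$ such that $\Sigma:=\Lambda\Lambda^T\succeq\nu I$ for $t\ge T_s$ and $z\in D$.

Independent noises of any positive constant intensities satisfy this assumption. The initial error lies inside the funnel, and the failure time is
$$T=\lim_{k\to\infty}\inf\Big\{t:\min_i\big(\sigma(t)-|z_i(t)|\big)\le1/k\Big\}.$$
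As in [6], the transformed errors are $e_i=\tan\big(\pi z_i/(2\sigma(t))\big)$.

*Control Objectives:*

(a) The moments of $e$ and $\alpha^*$ are bounded uniformly in time.

(b) $T=\infty$ almost surely, so that $|z_i(t)|<\sigma_\infty$ for all $t\ge T_s$.

*Remark 1:* Some restriction on $\zeta$ is unavoidable, since the unbounded choice $\zeta=\alpha-\alpha^*$ removes the filter from the loop.

## IV. CONTROLLER AND ESCAPE FUNCTION DESIGN

### A. Filtered Barrier Controllers

Before $T_s$ the controller is arbitrary. For $t\ge T_s$, let $\alpha=\alpha(z)$, where $\alpha:D\to\mathbb R^N$ is smooth and $\det\nabla\alpha\ne0$ almost everywhere. We say that $\alpha$ has *log-integrable growth* if
$$\int_0^{\sigma_\infty}\log\Big(1+\sup_{d_*\ge\delta}|\alpha|\Big)d\delta<\infty. \tag{2}$$
This holds whenever $|\alpha|\le K\exp(d_*^{-\theta})$ with $\theta<1$. The filter has state $w\in\mathbb R^m$ and equations
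$$\dot w=F(z,w),\qquad\alpha^*=C_0w.$$
Three classes are considered.

**(C1) Arbitrary linear filter.** Here $F=Aw+B\alpha(z)$, the triple $(A,B,C_0)$ is controllable and observable, and (2) holds. Neither the filter nor the barrier has to be decentralized.

**(C2) Steep barriers.** Here $F=Aw+B\alpha(z)$, and $(A,B,C_0)$ is a minimal realization of a diagonal transfer matrix. Its diagonal entries are nonzero, with relative degrees $r_i\ge1$. The barrier is $\alpha_i=-U_i'(z_i)$, where $U_i\ge1$ tends to infinity at both endpoints. Near the endpoints, $\log U_i$ is convex and
$$|U_i'|\le KU_i^{1+1/(2r_i+2)}. \tag{3}$$

**(C3) Scheduled first-order filters.** Here $\alpha_i=\alpha_i(z_i)$, condition (2) holds, and
$$F_i=\gamma_i(z_i)\big(\alpha_i(z_i)-w_i\big),\qquad 0<\gamma_i\le K+\kappa\nu/d_i^2,$$
with smooth $\gamma_i$ and $0\le\kappa<1/2$. We set $A=0$ and $C_0=I$.

*Remark 2:* Class (C2) contains $U_i=\exp\big((\sigma_\infty^2-z_i^2)^{-\theta}\big)$ for every $\theta>0$, and all its iterated exponentials. It has no ceiling on growth. Indeed, it asks that $d_i$, as a function of $x=\log U_i$, be convex with slope at most $-c\exp(-x/(2r_i+2))$. Such functions can tend to zero arbitrarily slowly.

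Write
$$C=HC_0,\quad\xi=(z,w)\in\Omega=D\times\mathbb R^m,\quad X=(Cw,F),\quad\Gamma=-\operatorname{div}X.$$
Thus $\Gamma=-\operatorname{tr}A$ in (C1) and (C2), where we put $\kappa=0$, and $\Gamma=\sum_i\gamma_i$ in (C3). The filter is linear in $w$, so on $\{T>T_s\}$ the time $T$ is the lifetime of $\xi_t$ in $\Omega$.

### B. Escape Function Design

The next lemma quantifies the fact that a large filter state drives the error into a thin boundary layer.

*Lemma 4:* In each class there are $R_0,n_0\ge1$ and a nonincreasing function $\delta:[R_0,\infty)\to(0,1)$ with
$$\int_{R_0}^\infty\delta(R)\,\frac{dR}{R}<\infty \tag{4}$$
and the following property. For each $R\ge R_0$ there are a Lipschitz function $\Theta$ on $\Omega$ and a compact set $\mathcal K_R\subset\Omega$ such that, with $\delta=\delta(R)$,
$$(1+|\Gamma|)|\Theta|+|\nabla\Theta|\le K\delta, \tag{5}$$
$$\int(1+X\cdot\nabla\Theta)\psi^2\le K\delta\int|\nabla_z\psi|^2+KR^{n_0}\sup_{\mathcal K_R}\psi^2 \tag{6}$$
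for all continuous, compactly supported $\psi\in H^1(\Omega)$.

*Proof:* **Step 1: Time of free flight.** Put $v_j=CA^{j-1}w$ and
$$\rho(w)=\max\Big\{1,\ \max_{1\le j\le m}|v_j|^{1/j}\Big\}.$$
Observability gives $|w|\le K\rho^m$, and hence $|v_j|\le K\rho^j$ for $j\le m+1$. Consequently
$$|Cw|\le\rho,\qquad|\nabla\rho|\le K,\qquad|Aw\cdot\nabla\rho|\le K\rho^2.$$
Let $\bar z(t)=z+\int_0^tC\exp(As)w\,ds$ be the error trajectory of the vector field $(Cw,Aw)$, and define
$$\Psi(z,w)=\int_0^\infty\Big[1-\eta\Big(\max_{0\le s\le t}|\bar z(s)|_\infty/\sigma_\infty\Big)\Big]dt.$$

Fix $L_0\ge1$ and let $\rho\ge L_0+1$. By equivalence of norms on polynomials, the supremum of $|\sum_{j\le m}v_js^j/j!|_\infty$ over $[0,L_0/\rho]$ is at least $cL_0$. This polynomial differs from $\bar z(s)-z$ by at most $K|w|s^{m+1}\le KL_0^{m+1}/\rho$. Choose $L_0$ with $cL_0\ge4\sigma_\infty$. For all large $\rho$, the integrand defining $\Psi$ then vanishes for $t\ge L_0/\rho$. Therefore
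$$|\Psi|+|\nabla_z\Psi|\le K/\rho,\qquad|\nabla_w\Psi|\le K/\rho^2,\qquad(Cw,Aw)\cdot\nabla\Psi=-1. \tag{7}$$
The last identity holds because values of $\bar z$ in $D$ do not affect $\eta$. Flowing for a short time $h$ inside $D$ thus reduces $\Psi$ by exactly $h$.

In (C2), the $i$-th column $B_i$ of $B$ satisfies $CA^{j-1}B_i=0$ for $j<r_i$. A unit change of $w$ along $B_i$ changes $\bar z(s)$ by $O(s^{r_i})$. Hence
$$|B_i\cdot\nabla_w\Psi|\le K\rho^{-r_i-1},\qquad|B_i\cdot\nabla\rho|\le K\rho^{1-r_i}. \tag{8}$$

**Step 2: Classes (C1) and (C3).** The function
$$M(\delta)=\delta^{-1}+\sup_{d_*\ge\delta}(1+|\alpha|)(1+|\Gamma|)$$
is continuous and strictly decreasing. By (2), $\log M$ is integrable at zero. Define $\delta(R)$ by $M(\delta)^2=R$. Fubini's theorem gives (4). Set
$$\Theta=2\Psi\,\eta(d_*/\delta)\,\eta(\rho/R),\qquad\mathcal K_R=\{d_*\ge2\delta,\ \rho\le2R\}.$$
Then $(1+|\Gamma|)|\Theta|\le KM/R\le K\delta$ and $|\nabla\Theta|\le K/(R\delta)\le K\delta$. This is (5).

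On the support of $\Theta$ we have $|F-Aw|\le KM\rho$. By (7), $X\cdot\nabla\Psi=-1+O(R^{-1/2})$ there. For large $R$ it follows that $1+X\cdot\nabla\Theta\le0$ on $\{d_*>2\delta,\ \rho>2R\}$.

On the same support, $|\Psi||Cw|\le K$ and $|X\cdot\nabla\rho|\le K\rho^2$. So $1+X\cdot\nabla\Theta\le K/\delta$ everywhere. Where $d_*<2\delta$, this bound is at most $K\delta/d_*^2$, and Lemma 2 applies in each coordinate. On $\mathcal K_R$ it is at most $KR^{1/2}$, and $|\mathcal K_R|\le KR^{m^2}$. This proves (6).

**Step 3: Class (C2), pointwise bounds.** Define
$$\delta(R)=R^{-1/2}+\max_i\sup_{U_i\ge R}U_i/|U_i'|.$$
For large $R$, the set $\{U_i\ge R\}$ consists of two end intervals. By convexity, the supremum over each is attained where $U_i=R$. The substitution $R=U_i(z_i)$ turns $(U_i/|U_i'|)\,dR/R$ into $|dz_i|$. So (4) holds because the funnel has finite width.

Put
$$\beta=\max_iU_i^{1/(r_i+1)},\quad\bar\rho=\max(\rho,\beta),\quad\Pi_i=|U_i'|\,\bar\rho^{-r_i-1},\quad\Pi=\sum_i\Pi_i.$$
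Condition (3) gives $\Pi\le K\bar\rho^{1/2}$. Where $\beta\ge\max(\rho,R)$, the index attaining $\beta$ shows that
$$|\nabla\log\beta|\le\Pi,\qquad\Pi\ge1/\delta. \tag{9}$$

Let $c_i$ be the $i$-th row of $C_0$, and let $\ell_i(w)=c_iA^{r_i-1}w/(c_iA^{r_i-1}B_i)$. Then $|\ell_i|\le K\rho^{r_i}$ and $X\cdot\nabla\ell_i=-U_i'+O(\rho^{r_i+1})$. Define
$$\Psi_1=\sum_i\frac{z_i}{\sigma_\infty}\,\ell_i(w)\,\beta^{-r_i-1},\qquad
\Theta=\eta(\bar\rho/R)\Big[\big(1-\eta(\beta/\rho)\big)\Psi+\eta(\beta/\rho)\Psi_1\Big].$$
We have $|\Theta|\le K/\bar\rho$ and $|\nabla\Theta|\le K(1+\Pi)/\bar\rho$. Since $\Theta$ is supported in $\{\bar\rho\ge R\}$, this gives (5).

Next, $z_iU_i'/\sigma_\infty\ge\frac34|U_i'|-K$. On the region where (9) holds, it follows that
$$X\cdot\nabla\Psi_1\le-\tfrac34\Pi+K+K(\rho/\beta)^2\Pi.$$
Fix $L\ge2$ such that the last term is at most $\Pi/8$ when $\beta\ge L\rho$. Let $\mathcal K_R=\{\rho\le2R,\ \beta\le2LR\}$. Outside $\mathcal K_R$ we have $\bar\rho>2R$ and, for large $R$,
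$$1+X\cdot\nabla\Theta\le K_1\Pi\,\mathbf 1_{\{\beta<L\rho\}}-\tfrac12\Pi\,\mathbf 1_{\{\beta\ge L\rho\}}. \tag{10}$$
There are three regions to check:

- For $\beta\ge L\rho$, use the bound on $X\cdot\nabla\Psi_1$ and (9).
- For $\beta\le\rho$, use (7) and (8).
- For $\rho<\beta<L\rho$, we have $|X\cdot\nabla\log(\beta/\rho)|\le K\rho(1+\Pi)$. Every term is therefore $O(1+\Pi)$, and $\Pi\ge1$ by (9).

On $\mathcal K_R$, both the volume and $|X|$ are bounded by a power of $R$. This accounts for the last term of (6).

**Step 4: Class (C2), absorption.** It remains to absorb the positive term of (10). Fix $w$ with $\rho>2R$, an index $i$, and a line in the direction $z_i$ that meets $\{\beta<L\rho\}$. On this line, $\beta<L\rho$ is equivalent to $U_i<Q$, where $Q=(L\rho)^{r_i+1}\ge R^2$. Consider the half $z_i\ge0$; the other half is treated identically.

For $L'\ge1$, let $I=\{Q\le U_i\le Q\exp(L')\}$. On $I$ we have $\Pi_i=U_i'/U_i$, so $\int_I\Pi_i=L'$. Some $z^*\in I$ therefore satisfies
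$$\psi^2(z^*)\le\frac1{L'}\int_I\Pi_i\psi^2.$$

On $\{U_i<Q\}$ we have $\Pi_i\le K|U_i'|/Q$. The integral of $\Pi_i$ is thus at most $K$ over this set, and at most $K/R$ over $\{U_i\le R\}$. On $\{R\le U_i<Q\}$, the definition of $\delta$ gives $|z^*-z_i|\le\delta\,(L'+\log(Q/U_i))$. Hence
$$\int_{U_i<Q}|z^*-z_i|\,\Pi_i\,dz_i\le KL'\delta.$$
Using $\psi^2(z_i)\le2\psi^2(z^*)+2|z^*-z_i|\int(\partial_i\psi)^2$, we obtain
$$\int_{U_i<Q}\Pi_i\psi^2\le\frac K{L'}\int_I\Pi_i\psi^2+KL'\delta\int(\partial_i\psi)^2,$$
with $K$ independent of $L'$. Choose $L'$ with $K_1K/L'\le1/2$, integrate over the lines and over $w$, and sum over $i$. Together with (10), this proves (6). ∎

### C. Cubic Command Filter

The repaired distributed controller, used for all $t\ge0$, is
$$\alpha_i=-k_i(e_i+e_i^3),\qquad\tau_i\dot\alpha_i^*=(\alpha_i-\alpha_i^*)+\varepsilon_i(\alpha_i-\alpha_i^*)^3, \tag{11}$$
with $k_i,\tau_i>0$. If every $\varepsilon_i$ is zero, it belongs to (C1).

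## V. STABILITY ANALYSIS

*Theorem 1:* Suppose that Assumptions 1–3 hold and that the controller belongs to (C1), (C2) or (C3). Then, from every initial state,
$$\mathbb P(T<\infty)=1.$$
Moreover, for all $t\ge T_s$ and $s>0$, we have $\mathbb P(T\le t+s\mid\mathcal F_t)>0$ almost surely on $\{T>t\}$.

*Proof:* **Step 1: Nominal and regularized processes.** The *nominal process* is the diffusion in $\Omega$ with generator
$$\tfrac12\operatorname{div}_z(\Sigma\nabla_z)+X\cdot\nabla.$$
Let $u_s(t,\xi)$ be the probability that its lifetime ends by time $t+s$ when it starts from $\xi$ at time $t\ge T_s$.

The actual and nominal drifts differ by a bounded vector in the $z$-directions. By Assumption 3 and Girsanov's theorem, for given $t,s$ there is a measure $\mathbb Q\sim\mathbb P$ that agrees with $\mathbb P$ on $\mathcal F_t$ and under which $\xi$ is nominal on $[t,t+s]$. The Cauchy–Schwarz inequality gives a constant $K_0$ such that, for $\mathcal A\in\mathcal F_{t+s}$,
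$$\mathbb P(\mathcal A\mid\mathcal F_t)^2\le\exp(K_0s)\,\mathbb Q(\mathcal A\mid\mathcal F_t), \tag{12}$$
and likewise with $\mathbb P$ and $\mathbb Q$ exchanged.

Let $O$ be a smooth bounded open set with $\bar O\subset\Omega$, and let $\epsilon\in(0,1]$. The *regularized process* is obtained by adding independent noise of variance $\epsilon$ to $w$ and killing at $\partial O$. It is uniformly parabolic, so its Kolmogorov equations hold classically [20]. As $\epsilon\to0$, its paths converge uniformly in probability to the nominal ones, on the event that the latter stay in $O$ over the time interval considered. The upper bounds below are uniform in $O$ and $\epsilon$. They pass to the nominal process by Fatou's lemma, on letting $\epsilon\to0$ and then enlarging $O$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm defined by $\operatorname{diag}(\Sigma,\epsilon I)$. For $\phi\in H_0^1(O)$, Lemma 2 gives
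$$\int\Gamma\phi^2\le K\int\phi^2+4\kappa\int\|\nabla\phi\|^2,\qquad\int\phi^2\le K\int\|\nabla\phi\|^2. \tag{13}$$
Since $\kappa<1/2$, we can fix $p\in(1,3/2]$ with $4\kappa<2/p$. Put $q=p/(p-1)\ge3$.

Let $\mu(t,\cdot)$ be the density of the regularized process started at time $t_0$ from a probability density $\mu_0\in C_c^\infty(O)$. For Lipschitz $\theta$ and smooth $S$ vanishing near zero, the forward equation gives
$$\frac d{dt}\int\theta S(\mu)=\int\Big[(X\cdot\nabla\theta)S+\Gamma\theta(\mu S'-S)-\tfrac12\theta S''\|\nabla\mu\|^2-\tfrac12\langle\nabla\theta,\nabla S(\mu)\rangle\Big]. \tag{14}$$

**Step 2: States that are likely to survive have bounded volume.** For $\lambda\in(0,\infty]$, take $S(0)=0$ and $S'(x)=p\min(x,\lambda)^{p-1}$. The time-integrated form of (14) extends to this $S$ by approximating $S''$ from below. One uses monotone convergence for $\theta=1$, and then dominated convergence for general $\theta$.

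With $\phi=\min(\mu,\lambda)^{p/2}$, we have
$$\mu S'-S=(p-1)\phi^2,\qquad\tfrac12S''\|\nabla\mu\|^2=(p-1)\tfrac2p\|\nabla\phi\|^2.$$
So (13) and (14) yield
$$\frac d{dt}\int S(\mu)\le-c\int\|\nabla\phi\|^2+K\int\phi^2. \tag{15}$$
Let $\iint$ denote integration over $[t_0,t_0+1]\times O$. We have $\phi^2\le S(\mu)\le p\lambda^{p-1}\mu$. Gronwall's inequality, for finite and infinite $\lambda$ respectively, gives
$$\iint_{\lambda/2<\mu<\lambda}\|\nabla\mu\|^2\le K\lambda,\qquad\iint\mu^p\le K(\sup\mu_0)^{p-1}. \tag{16}$$

Now let $\psi=\eta(2\mu/\lambda)$. At each time, $\psi$ vanishes outside a set of volume at most $2/\lambda$. By (16), $\iint\|\nabla\psi\|^2\le K/\lambda$. Apply (14) with $\theta=\Theta$ and $S(\mu)=\psi^2$, and integrate in time. Here $|\mu S'-S|\le K$ and $|S''|\le K/\lambda^2$. By (5) and (16), all terms other than $\iint(X\cdot\nabla\Theta)\psi^2$ are $O(\delta/\lambda)$, so that term is too. Inequality (6) then gives
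$$\big|\{(t,\xi):\mu\ge\lambda\}\big|\le\iint\psi^2\le K\delta(R)/\lambda+KR^{n_0}.$$
For small $\lambda$, choose $R=\lambda^{-1/(2n_0)}$. By (4), the right side is integrable at $\lambda=0$. For any $\lambda_0>0$,
$$\iint\mu\le\int_0^{\lambda_0}|\{\mu\ge\lambda\}|\,d\lambda+K\Big(\frac{\sup\mu_0}{\lambda_0}\Big)^{p-1}.$$
Hence $\iint\mu\to0$ as $\sup\mu_0\to0$, uniformly in $O,\epsilon,t_0$.

Fix $s\in(0,1]$. The states from which the regularized process survives for time $s$ with probability above $1/2$ form an open set. Any $\mu_0$ supported in this set has $\iint\mu\ge s/2$. The set therefore has volume at most some $V_s<\infty$, independent of $O,\epsilon,t_0$.

**Step 3: A logarithmic estimate.** For $t\in[t_0,t_0+s]$, let $u(t,\xi)$ be the probability that the regularized process, started at $(t,\xi)$, is killed by time $t_0+2s$. This function is positive, equals $1$ on $\partial O$, and solves the backward equation. Put
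$$h=\log^+\frac1{2u},\qquad Y(t)=\int h^q.$$
By Step 2, $|\{h(t,\cdot)>0\}|\le V_s$. Integration by parts gives
$$-\dot Y=\int\Gamma h^q-\frac2p\int\|\nabla h^{q/2}\|^2-\frac{2q}{(q+1)^2}\int\|\nabla h^{(q+1)/2}\|^2.$$
By (13) and Hölder's inequality,
$$-\dot Y\le KY-cV_s^{-1/q}Y^{1+1/q}.$$
The superlinear term bounds $Y(t_0)$ independently of $Y(t_0+s)$. Passing to the nominal process, and using that $u_s$ increases with $s$, we obtain for every $s>0$
$$\sup_{t\ge T_s}\int_\Omega\Big(\log^+\frac1{2u_s(t,\xi)}\Big)^qd\xi<\infty. \tag{17}$$
In particular, $\sup_t|\{u_s(t,\cdot)<a\}|$ is finite for $a<1/2$ and tends to zero as $a\to0$.

**Step 4: From almost every state to every state.** Fix $O$ as above. Multiply the nominal coefficients by a smooth compactly supported cutoff that equals $1$ near $\bar O$. Start the resulting process at time $t$, and measure time $r\in[0,s]$ from $t$. Its endpoint has $\mathbb D^{2,p'}$ norms bounded uniformly in $t$ and in the starting point in $O$, for every $p'<\infty$ [18, Sec. 2.2].

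Let $J_r$ be its Jacobian flow, $X_0$ its drift, and $X_j$, $j\ge1$, its noise vector fields. The Malliavin matrix is
$$\mathcal M=J_s\int_0^s\sum_{j\ge1}J_r^{-1}X_jX_j^TJ_r^{-T}\,dr\;J_s^T,$$
and
$$dJ^{-1}=-J^{-1}\Big(\nabla X_0-\sum_{j\ge1}(\nabla X_j)^2\Big)dr-\sum_{j\ge1}J^{-1}\nabla X_j\,dW_j.$$
We claim that $\mathcal M$ is almost surely invertible on the event that the path stays in $O$.

If $\mathcal M$ is singular, Assumption 3 provides a row vector $\chi\ne0$ for which $\chi J_r^{-1}=(0,\chi_r^w)$ for all $r$. The $w$-rows of $\nabla X_j$ vanish for $j\ge1$, so $\chi J_r^{-1}\nabla X_j=0$. The vector $\chi$ is random, but it annihilates every Riemann sum of the stochastic integrals above. A subsequence of these sums converges uniformly almost surely, so $\chi$ annihilates the integrals as well. Hence
$$\chi_r^w\,\partial_zF=0,\qquad\dot\chi_r^w=-\chi_r^w\,\partial_wF,\qquad\chi_0^w\ne0.$$
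By Krylov's estimate, $\nabla\alpha(z_r)$ is invertible for almost every $r$.

In (C1) and (C2), it follows that $\chi_0^w\exp(-Ar)B\equiv0$. This contradicts controllability.

In (C3), some component $\chi^w_{r,i}$ never vanishes, so $\gamma_i\alpha_i'+\gamma_i'(\alpha_i-w_i)\equiv0$ along the path. Take a time interval on which $\alpha_i'\ne0$. There $\gamma_i'\ne0$ and $\alpha_i\ne w_i$, so $w_i$ is strictly monotone in time. Also $w_i=\alpha_i+\gamma_i\alpha_i'/\gamma_i'$ is a function of $z_i$. Thus $z_i$ is injective in time, and hence monotone. This contradicts its strictly increasing quadratic variation, and the claim follows.

Apply Lemma 3 and let $O$ exhaust $\Omega$. The law of the surviving nominal process is then absolutely continuous after any positive time. By (12), the same holds for the actual $\xi_t$ on $\{T>t\}$, for every $t>T_s$.

Next let $\mathcal K\subset O$ be compact. For small $s$, the process stays in $O$ with probability at least $0.9$, uniformly over starting points in $\mathcal K$ and starting times. The nominal coefficients depend on time only through $y_r$. The shifts $y_r(t+\cdot)$ have compact closure in $C[0,s]$, and the preceding arguments apply to this closure as well. The matrix $\mathcal M$ is continuous in probability with respect to the shift and the starting point. By compactness, a single $\epsilon_0>0$ satisfies $\mathbb P(\det\mathcal M>\epsilon_0)\ge0.8$ for all of them.

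By Lemma 3, the nominal process survives and ends outside a set $\mathcal N$ with probability at least $0.7-K'|\mathcal N|^{1/(N+m)}$, where $K'$ depends on $\mathcal K,O,s$. Take $\mathcal N=\{u_s(t+s,\cdot)<a\}$. By (17), this probability is at least $1/2$ for small $a$, uniformly in $t$. The Markov property gives $u_{2s}\ge a/2$ on $\mathcal K$. Thus
$$\inf_{t\ge T_s,\ \xi\in\mathcal K}u_s(t,\xi)>0\quad\text{for all }s>0\text{ and all compact }\mathcal K\subset\Omega. \tag{18}$$
With (12), this proves the second assertion of the theorem.

**Step 5: Fast spreading outside a compact set.** Suppose now that $\bar O\subset\Omega\setminus\mathcal K_R$. Put $\phi=\mu^{p/2}$ and $\theta=1+\delta^{-1/2}\Theta$. By (5), $\theta\in[1/2,2]$ for large $R$. The last term of (6) vanishes for $\phi$. Hence (5), (6), (14) and (15) give
$$\frac d{dt}\int\theta\mu^p\le(K\delta^{1/2}-c)\int\|\nabla\phi\|^2+(K-\delta^{-1/2})\int\mu^p.$$
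By (4), $\delta(R)\to0$. We may therefore fix $R$ so large that
$$\|\mu(t_0+s)\|_{L^p}\le K\exp\big(-(K_0+1)s\big)\,\|\mu_0\|_{L^p}\quad\text{for all }s\ge0. \tag{19}$$
By approximation, this holds for all nonnegative $\mu_0\in L^1\cap L^p$. Testing against nonnegative functions in $C_c(\Omega)$ and passing to the limit extends (19) to the nominal process killed on hitting $\mathcal K_R$.

**Step 6: Conclusion.** Let $\mathcal K\subset\Omega$ be a compact neighborhood of $\mathcal K_R$. By (17) and (18), there is $a\in(0,1/2)$ such that the sets $\mathcal N_t=\{u_1(t,\cdot)<a\}$ are disjoint from $\mathcal K$ and have uniformly bounded volume. By (12), on $\{T>t\}$,
$$\mathbb P(T<\infty\mid\mathcal F_t)\ge\exp(-K_0)\,u_1(t,\xi_t)^2.$$
By Lévy's zero–one law, the left side tends to zero on $\{T=\infty\}$. Almost surely on that event, $\xi_t\in\mathcal N_t$ for all large rational $t$. By continuity, $\xi_t\notin\mathcal K_R$ for all large real $t$.

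For an integer $k>T_s$, let $\mu_k$ be the density of $\xi_k$ on $\{T>k\}$, which exists by Step 4. Up to a null set, $\{T=\infty\}$ is the union over integers $k,j$ of the events
$$\mathcal A_{k,j}=\{T=\infty,\ \mu_k(\xi_k)\le j,\ \xi_t\notin\mathcal K_R\text{ for }t\ge k,\ \xi_l\in\mathcal N_l\text{ for integers }l\ge k\}.$$
Fix an integer $l>k$ and keep only the conditions up to time $l$. Apply (12) on $[k,l]$, then (19) with initial density $\mu_k\mathbf 1_{\{\mu_k\le j\}}$, and then Hölder's inequality. This gives
$$\mathbb P(\mathcal A_{k,j})^2\le K\exp\big(-(l-k)\big)\,j^{1/q}\,|\mathcal N_l|^{1/q}.$$
The right side tends to zero as $l\to\infty$. Hence $\mathbb P(T=\infty)=0$. ∎

*Remark 3:* The conclusion needs only a pathwise bound on the surface error. Applying Theorem 1 to the truncations $\zeta\mathbf 1_{\{|\zeta|\le j\}}$ and using pathwise uniqueness shows that, for any progressively measurable $\zeta$,
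$$\mathbb P\big(T=\infty,\ \sup\nolimits_t|\zeta_t|<\infty\big)=0.$$

The next result shows that the exponent 2 in (C3) cannot be raised.

*Theorem 2:* Let Assumption 2 hold, with $N=1$, $H=1$ and constant $\Lambda=\sqrt\nu$. For $\kappa>3/4$ and $t\ge T_s$, use
$$\dot\alpha^*=\gamma(z)(-ke-\alpha^*),\qquad\gamma=\kappa\nu\Big(\frac\pi{2\sigma_\infty}\Big)^2(1+e^2)\le K+\frac{\kappa\nu}{d_1^2}.$$
If $k$ is large enough, then $T=\infty$ almost surely on $\{T>T_s\}$.

*Proof:* We use polar coordinates and averaging, as in Khasminskii [21]. Rescale space and time so that $\sigma_\infty=\pi/2$ and $\nu=1$. Put $\omega=\sqrt{\kappa k}$, $v=\alpha^*/\omega$ and $(e,v)=(r\cos\varphi,r\sin\varphi)$. The Itô drift of a function $V(e,v)$ is $(1+e^2)\mathcal GV$, where
$$\mathcal G=-\omega\partial_\varphi+(e+\upsilon_t)\partial_e-\kappa v\partial_v+\tfrac12(1+e^2)\partial_e^2.$$
For $r\ge1$, direct calculation gives
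$$\mathcal G\log r=h(\varphi)+O(1/r),\qquad h=\tfrac32\cos^2\varphi-\cos^4\varphi-\kappa\sin^2\varphi.$$
The mean of $h$ is $\bar h=\frac38-\frac\kappa2<0$. Let $V$ be smooth, with
$$V=\log r+\omega^{-1}\int_0^\varphi(h-\bar h)\qquad\text{for }r\ge1.$$
Then $\mathcal GV=\bar h+O(1/\omega)+O(1/r)$. For large $\omega$, the drift of $V$ is negative outside a compact set, and hence bounded above. Since $V\to\infty$ as $r\to\infty$, the stopped Itô formula excludes explosion of $(e,v)$. ∎

*Theorem 3:* Let Assumptions 1 and 2 hold. For all $k_i,\tau_i,\varepsilon_i>0$, controller (11) achieves objectives (a) and (b) from every initial state inside the funnel. Assumption 3 is not needed.

*Proof:* Put $\vartheta_i=\pi z_i/(2\sigma(t))$ and $\tilde\alpha=\alpha^*-\alpha$, and regard $\alpha_i$ as a function of $\vartheta_i$. By (1),
$$d\vartheta=\frac\pi{2\sigma(t)}\big[(H\alpha+H\tilde\alpha+\upsilon_t')\,dt+\Lambda\,dW\big],$$
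where $\upsilon'$ and $\Lambda$ are bounded and $\sigma_\infty\le\sigma(t)\le\sigma(0)$. For an integer $l\ge4$, define
$$V=\sum_i\varrho_i\int_0^{\vartheta_i}(-\alpha_i(x))^{2l-1}dx+\sum_i\tilde\alpha_i^{2l}.$$
Let $E=1+|e|$ and $Z=|\tilde\alpha|$, and allow constants to depend on $l$. Then $1+V$ is comparable to $E^{6l-4}+Z^{2l}$. Also $\alpha_i=O(E^3)$, $\alpha_i'=O(E^4)$ and $\alpha_i''=O(E^5)$. By Itô's formula and Lemma 1, the drift $\mathcal LV$ satisfies
$$\mathcal LV\le-c\big(E^{6l}+Z^{2l+2}\big)+K\big(E^{6l-2}+E^{6l-3}Z+E^7Z^{2l-1}+E^4Z^{2l}+E^8Z^{2l-2}\big).$$
Because $l\ge4$, each monomial $E^iZ^j$ in the second bracket has
$$\frac i{6l}+\frac j{2l+2}<1.$$
Young's inequality gives $\mathcal LV\le-V+K$. The stopped Itô formula then yields $T=\infty$ almost surely and $\mathbb EV(t)\le V(0)+K$. Since $l$ is arbitrary, all moments of $e$ and $\alpha^*$ are bounded uniformly in time. ∎

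## VI. ILLUSTRATIVE EXAMPLES

These examples are deductions from the theorems. No simulations are reported.

*Example 1 (command filter):* Take the output equation and parameters of the numerical example in [6]:
$$f_{11}=0.2x,\quad g_{11}=0.2\sin(6x),\quad\sigma_\infty=0.05,\quad T_s=0.8,\quad\tau=0.0125.$$
Consider one follower that listens only to a constant leader $y_r=0.25$, with $b_1=1$. After $T_s$, the funnel keeps $6x$ in $(1.2,1.8)$, so Assumption 3 holds with $\nu=0.03$.

Let the inner loop have bounded surface error. With the filter $\tau\dot\alpha^*=\alpha-\alpha^*$, every nonconstant polynomial barrier $\alpha(e)$ loses the precision $0.05$ in finite time almost surely. Controller (11) keeps it forever, for every $\varepsilon_1>0$. The failure carries over to any network containing such a follower, even if all agents share one Brownian motion.

*Example 2 (actuator lag):* Consider vehicles whose positions are disturbed by independent gusts:
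$$dy_i=v_i\,dt+g_i\,dW_i,\qquad m_i\dot v_i=-c_iv_i+l_iu_i+\bar u_i.$$
The constants $m_i,c_i,g_i,l_i$ are positive. The factor $l_i$ is the remaining actuator effectiveness, and the constant $\bar u_i$ collects friction and stuck actuators.

Under $u_i=\alpha_i(z)-k_i'v_i$ with $k_i'\ge0$, the velocity is a linearly filtered barrier plus a constant. Assumption 2 therefore holds automatically. Under Assumption 1, every barrier allowed in (C1) or (C2) fails almost surely, whatever the damping gains $k_i'$.

*Remark 4:* The complete controller of [6] also contains an adaptive gain and compensation signals. It is not in (C1)–(C3), and no claim is made here about that complete loop. Theorem 1 does show that a bounded filter error cannot be taken as a property of the first-order filter itself. Such a bound would keep $\alpha^*$, and then $\alpha$, bounded on finite time intervals. For a barrier that diverges at the boundary, this is incompatible with $T<\infty$.

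## VII. CONCLUSIONS

With nondegenerate output noise and bounded surface errors, the filtered barrier controllers (C1)–(C3) lose the prescribed precision with probability one. Within these classes, no choice of gain, filter order or barrier steepness prevents the loss. A bandwidth of order $\nu/d^2$ prevents it for a single follower with constant noise intensity, and the cubic filter (11) prevents it on every leader-rooted signed digraph.

Theorem 1 does not estimate the failure time, which may far exceed a simulation horizon. Other open questions are the exact critical coefficient in $[1/2,3/4]$, barriers with adaptive gains, and barriers that satisfy neither (2) nor the conditions of (C2).
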